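# The Competitive Complexity Ratio for Multiple Comparisons

Claude

*Autonomous unpublished manuscript*

*Abstract* — **We find the order of the competitive complexity ratio when side information bounds differences among $p$ Gaussian means. The layout is balanced, the variance and one baseline mean are known, and the bounded differences are the edges of a connected graph. For every such graph, a count of sign patterns determines the ratio to within universal constant factors. The ratio stays bounded exactly when the number of spanning trees grows at most exponentially in $p$. It has order $\min(c^2,p^{2/3})$ for comparisons with $c$ controls and order $p^{2/3}$ for all pairwise comparisons. In the last case, if the expert's set must contain the data, the ratio is asymptotic to $0.598\ldots\,p^{2/3}$.**

## I. INTRODUCTION

The parametric complexity of a Gaussian model is finite only when the mean is confined to a bounded set. Stine and Foster [12] let an expert supply this set, and ask how closely a code without such advice can follow the best expert. Their expert gives each parameter an interval that contains zero. For orthogonal estimates, they find that one code keeps its regret within a factor $3.26863$ of the regret of the best expert, whatever the number of parameters. This factor is the competitive complexity ratio.

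In an analysis of variance, however, advice often concerns differences. An expert may know that two treatments have nearly the same effect without knowing much about either. There are more differences than parameters, so this advice cannot be written as one interval per coordinate in any basis. Does the ratio remain bounded when the expert may put an interval on each difference?

It does not. With all pairwise differences among $p$ means, the ratio has order $p^{2/3}$. More generally, let the permitted comparisons be the edges of a connected graph, and let $t^p$ be its number of spanning trees. We show that the ratio lies between $(t/e)^{2/3}$ and $(t^{2/3}+5)^3$, and that the orders $t^{2/3}$ and $t^2$ both occur. Our main result locates every graph within this range, up to universal constants, by counting the outcomes of the comparisons that have many ties.

Related work treats the complexity of a single set. Mourtada [9] identifies the parametric complexity of a convex set with the logarithm of its Wills functional and characterizes its order. Kabluchko and Zaporozhets [5] compute the intrinsic volumes of the sets that arise here for a path. Piecewise constant signals on graphs have also been studied under squared error [2], [10]. We know of no earlier evaluation of the competitive ratio for experts that bound differences.

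The next section defines the experts. We then give two lower bounds on the complexity of an expert and use them to relate the ratio to spanning trees and to sign patterns. A final calculation gives the limiting constant for all pairwise comparisons when the expert's set must contain the data.

## II. EXPERTS FOR COMPARISONS

Suppose that $p$ groups contain equally many independent Gaussian observations with a common, known variance. By sufficiency, we need only code the group means. We rescale these to a vector $y\in\mathbf R^p$ with density $\exp(-\pi|y-\mu|^2)$. The maximized likelihood is then 1, and a code with density $q$ has regret $-\log q(y)$. Logs are natural. The index $0$ denotes a baseline whose mean is known to be zero, and every vector is given the zeroth coordinate $0$.

Let $G$ be a connected simple graph on $\{0,1,\dots,p\}$. An expert supplies, for each edge $ij$, a bounded closed interval that contains zero, and asserts that $\mu_i-\mu_j$ lies in it. The star centered at $0$ gives the experts of [12]. If $A$ is the set of means that satisfy the assertions, the unconditional parametric complexity of $A$ is the log of

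$$W(A)=\int e^{-\pi\,\mathrm{dist}(y,A)^2}\,dy ,$$

and the expert has regret $\log W(A)+\pi\,\mathrm{dist}(y,A)^2$. The functional $W$ is increasing and translation invariant. The smallest expert that contains a vector $\theta$ is

$$
\begin{aligned}
P_\theta&=\{\mu:\ \mu_i-\mu_j\text{ lies between }0\text{ and }\theta_i-\theta_j\text{ on each edge}\}\\
&=\theta/2+\{g:\ |g_i-g_j|\le|\theta_i-\theta_j|/2\text{ on each edge}\}.
\end{aligned}\tag{1}
$$

Write $w(\theta)=\log W(P_\theta)$. The best expert has regret

$$R(y)=\inf_\theta\ \{w(\theta)+\pi|y-\theta|^2\},$$

which is positive for $y\ne0$. The competitive complexity ratio $\rho(G)$ is the least $\rho$ for which some density satisfies $-\log q\le\rho R$ everywhere. As in [12], this is the least $\rho$ for which

$$Z(\rho)=\int e^{-\rho R(y)}\,dy\le1 .$$

Following [12], we call the selection of experts *naive* if the chosen set must contain $y$. Its regret is $w(y)\ge R(y)$. We write $\tilde Z$ and $\tilde\rho(G)$ for the corresponding integral and ratio, so that $\tilde\rho(G)\le\rho(G)$. Both ratios are nondecreasing as edges are added, since new edges can only shrink $P_\theta$.

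For a convex set, $W$ is the sum of the intrinsic volumes [4], [9]. In particular, if $z_1,\dots,z_k$ are linearly independent, then [7]

$$W\Big(\sum_j[0,z_j]\Big)=\sum_{S\subset\{1,\dots,k\}}\sqrt{\det(z_i\cdot z_j)_{i,j\in S}}.\tag{2}$$

Most of our calculations concern trees. Let $\Pi$ partition the vertices into $k+1$ connected blocks, and let $G/\Pi$ be the simple graph obtained by contracting each block. We call $\Pi$ together with a spanning tree $T$ of $G/\Pi$ a *tree model* of dimension $k$. Its vectors $\phi$ are those constant on the blocks, and their coordinates are the increments $\Delta_f\phi$ along the edges $f$ of $T$.

Let $B$ be the box in which each $\Delta_f\phi$ ranges over an interval of length $u_f$. Its generators are $u_f$ times the indicator of the vertices that $f$ separates from $0$. Cutting a set $S$ of edges leaves $|S|$ parts that do not contain $0$. The indicators of these parts are orthogonal, and they are a unit triangular transformation of the indicators attached to $S$. Thus (2) gives

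$$W(B)=\sum_{S\subset T}\ \prod_{f\in S}u_f\prod_{\text{parts }D\not\ni0}\sqrt{|D|}.\tag{3}$$

(For a path with equal lengths, this is Theorem 1.13 of [5].) Put $\Lambda=\sum u_f$. The terms with $|S|=j$ sum to at most $(\Lambda^j/j!)(p/j)^{j/2}$. For any $x>0$ we have $(p/j)^{j/2}\le x^j\exp\{p/(2ex^2)\}$. Summing over $j$ and taking $x^3=p/(e\Lambda)$ gives

$$\log W(B)\le\tfrac32(\Lambda^2p/e)^{1/3}.\tag{4}$$

Let $\ell(\theta)$ be the length of a minimum spanning tree of $G$ when the edge $ij$ has length $|\theta_i-\theta_j|$. Since $P_\theta$ lies in a box for this tree,

$$w(\theta)\le\tfrac32\big(\ell(\theta)^2p/e\big)^{1/3}.\tag{5}$$

We also need the cost of coding within one tree model. Define

$$\Phi_T(\phi)=\sum_{f\in T}\log(1+|\Delta_f\phi|/8).$$

Given $\eta\ge100$, let $U_f$ be independent with $P(U_f\ge u)=(1+u/8)^{-\eta}$, and let $B_U$ be the random box $\{|\Delta_f\phi|\le U_f\}$. Then $e^{-\eta\Phi_T(\phi)}=P(\phi\in B_U)$, and so

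$$\sup_\phi e^{-\eta\{\Phi_T(\phi)+\pi|y-\phi|^2\}}\le E\,e^{-\eta\pi\,\mathrm{dist}(y,B_U)^2}.$$

The right side integrates to $\eta^{-p/2}E\,W(\sqrt\eta\,B_U)$. Because (3) is linear in each length, we may replace each length by its mean, $16\sqrt\eta/(\eta-1)$. The square of this mean is at most $262/\eta$, so (4) gives

$$\int\sup_\phi e^{-\eta\{\Phi_T(\phi)+\pi|y-\phi|^2\}}\,dy\le\eta^{-p/2}\exp(7p\,\eta^{-1/3}),\qquad\eta\ge100.\tag{6}$$

## III. THE COMPLEXITY OF AN EXPERT

To compete with the experts, we must show that an expert of small complexity describes data that are easy to code. We obtain two such bounds by placing parallelotopes inside $P_\theta$. Throughout this section the edge $ij$ has length $|\theta_i-\theta_j|$.

The first bound involves a minimum spanning tree $T$ of $G$. For each integer $m$, let $\Pi_m$ be the partition into the components formed by edges shorter than $2^m$. Take the generator $2^{m-2}\mathbf 1_C$ for each part $C$ of $\Pi_m$ whose least vertex is no longer least in its part of $\Pi_{m+1}$. There are $|\Pi_m|-|\Pi_{m+1}|$ of these, which is the number of edges of $T$ with length in $[2^m,2^{m+1})$.

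The least vertices of the chosen sets are distinct and nonzero, so the indicators are linearly independent. They are integer vectors, so each of their Gram determinants is at least 1.

Now let $g$ lie in the parallelotope spanned by the generators. If the edge $ij$ has length in $[2^m,2^{m+1})$, only the levels $m'\le m$ can separate $i$ from $j$. Hence $|g_i-g_j|\le\sum_{m'\le m}2^{m'-2}=2^{m-1}$. No level separates the ends of an edge of length zero. By (1), a translate of the parallelotope lies in $P_\theta$, and (2) gives

$$w(\theta)\ge\Phi_T(\theta)\qquad\text{for a minimum spanning tree }T.\tag{7}$$

The second bound shows that the complexity of an expert pays for a clustering of $\theta$. Let $d(i,j)$ be the length of a shortest path, so that $|\theta_i-\theta_j|\le d(i,j)$ for all $i$ and $j$. Let $B(i,r)$ be the closed ball, and define

$$r_i=\min\{r\ge0:\ 0\in B(i,r)\ \text{ or }\ r^2|B(i,r)|\ge1\}.$$

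Then $r_0=0$, $r_i\le1$, and $r_j\le r_i+d(i,j)$. These radii and the greedy rule that follows are adapted from the facility location algorithm of Mettu and Plaxton [8]. The use of their sum to measure the cost of a clustering comes from [1].

List the vertices by increasing $r_i$, starting with $0$. Declare $i$ a center if its distance from every earlier center exceeds $4r_i$. Each vertex $i$ is then within $4r_i$ of a center listed no later than $i$. A shortest path forest grown from the centers divides the vertices into connected blocks, say $k+1$ of them. Let $\phi_i$ be the value of $\theta$ at the center of the block of $i$. Then $\phi_0=0$ and $|\theta_i-\phi_i|\le4r_i$.

The balls $B(c,r_c)$ about the nonzero centers are disjoint and omit $0$, so each satisfies $r_c^2|B(c,r_c)|\ge1$. Moreover, $r_i\ge r_c/2$ for every $i$ in such a ball. Otherwise $i$ would be within $2r_c$ of a center listed before $c$, and that center would be within $3r_c$ of $c$. Each ball therefore contributes at least $1/4$ to $\sum r_i^2$, and

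$$k+|\theta-\phi|^2\le20\sum_i r_i^2.\tag{8}$$

It remains to bound this sum by $w(\theta)$. Balls in $G$ may grow at any rate, so we first find a scale at which they grow slowly. Let $n(i,\sigma)$ count the vertices at distance strictly less than $\sigma$ from $i$. For each $i$ with $r_i>0$, choose $\sigma_i$ to maximize $\sigma^2/n(i,\sigma)$ over $0<\sigma\le r_i$. The maximum exists because $n(i,\cdot)$ is a left-continuous step function. Put $n_i=n(i,\sigma_i)$. The definition of $r_i$ implies that $\sigma^2n(i,\sigma)\le1$ for $\sigma\le r_i$. Comparing $\sigma_i$ with $r_i$ and with $\sigma_i/4$, we obtain

$$\sigma_i\sqrt{n_i}\le1,\qquad r_i^2\le\sigma_i/\sqrt{n_i},\qquad n(i,\sigma_i/4)\ge n_i/16.\tag{9}$$

Go through these vertices by decreasing $\sigma_i$, and keep a vertex if its open ball of radius $\sigma_i/2$ misses the balls already kept. Every $i$ with $r_i>0$ has $d(i,v)<\sigma_v$ for some kept vertex $v$, and then $r_i\le2r_v$. By (9),

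$$\sum_ir_i^2\le4\sum_vn_vr_v^2\le4\sum_v\sigma_v\sqrt{n_v}.$$

For each kept vertex define $g_v(i)=\frac12\big(\sigma_v/2-d(i,v)\big)_+$. These vectors have disjoint supports and vanish at $0$. A combination of them with coefficients in $[0,1]$ equals the pointwise maximum of its terms, so it is $\frac12$-Lipschitz for $d$. By (1), $P_\theta$ contains a translate of the rectangular box $\sum[0,g_v]$. The last part of (9) gives $|g_v|\ge\sigma_v\sqrt{n_v}/32$, and the first part then gives

$$w(\theta)\ge\sum_v\log(1+|g_v|)\ge\frac1{33}\sum_v\sigma_v\sqrt{n_v}.$$

Combining these bounds with (8) proves

**Lemma 1** *For every $\theta$ there are a partition into $k+1$ connected blocks and a vector $\phi$, constant on the blocks with $\phi_0=0$, such that $\max_i|\theta_i-\phi_i|\le4$ and*

$$k+|\theta-\phi|^2\le2640\,w(\theta).$$

## IV. THE RATIO AND SPANNING TREES

Let $\tau(G)$ be the number of spanning trees of $G$, and put $t=\tau(G)^{1/p}$. Upper bounds on the ratio follow by summing over these trees. From (6) and (7),

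$$Z(\rho)\le\big\{t\,\rho^{-1/2}\exp(7\rho^{-1/3})\big\}^p,\qquad\rho\ge100 .$$

With $x=\rho^{1/3}$, the right side is at most 1 when $t^{2/3}\le xe^{-14/(3x)}$. This holds at $x=t^{2/3}+5$. For naive selection we can integrate (7) directly, since the increments along a spanning tree are coordinates with unit Jacobian. The result is $\tilde Z(\rho)\le\{16t/(\rho-1)\}^p$ for $\rho>1$.

For a lower bound we use two facts about acyclic orientations. Let $H$ be a connected graph on $k+1$ vertices, one of them labeled $0$, with degrees $d_v$ and with $\alpha(H)$ acyclic orientations.

The first fact compares $\alpha$ with $\tau$. Insert the vertices in random order. A vertex with $b$ earlier neighbors extends any acyclic orientation in at least $b+1$ ways, and $b$ is uniform on $\{0,\dots,d_v\}$. Averaging logs gives the known bound $\alpha(H)\ge\prod_v((d_v+1)!)^{1/(d_v+1)}$; see [3], [6]. Since $(n!)^{1/n}$ increases and $(n!)^{1/n}/n$ decreases with $n$, each factor is at least $d_v(k!)^{1/k}/k$, and each is at least 1. A spanning tree assigns a parent to each nonzero vertex, so $\tau(H)\le\prod_{v\ne0}d_v$. Hence

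$$\tau(H)\le\frac{k^k}{k!}\,\alpha(H)\le e^k\alpha(H).\tag{10}$$

The second fact gives coordinates for the vectors that induce a given acyclic orientation. Read the orientation as saying which end of each edge is higher. We claim that the vertices can be listed, starting with $0$, so that each later vertex has earlier neighbors and lies either above all of them or below all of them.

To see this, first append all vertices reachable from $0$ by ascending paths, lower vertices first. Each lies above its earlier neighbors, by acyclicity. Every unlisted vertex now lies below all of its listed neighbors. Next append all vertices reachable from the list by descending paths, higher vertices first. Every unlisted vertex now lies above all of its listed neighbors. Alternating these steps exhausts $H$ and proves the claim.

Given positive numbers $u_v$, put $\theta_0=0$ and define in order

$$\theta_v=\max_j\theta_j+u_v\qquad\text{or}\qquad\theta_v=\min_j\theta_j-u_v,\tag{11}$$

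according as $v$ lies above or below its earlier neighbors $j$. This is a variant of Stanley's transfer map [11]. It is one-to-one and preserves volume, because it is a composition of shears and reflections. The vector $\theta$ induces the given orientation, and $\ell(\theta)\le\sum u_v$.

Apply (10) and (11) with $H=G$. The set $\{y:\ell(y)\le\Lambda\}$ has volume at least $\alpha(G)\Lambda^p/p!\ge(t\Lambda/p)^p$. Taking $\Lambda=e^{3/2}p/t$ in (5) yields

$$\tilde Z(\rho)\ge\exp\big\{\tfrac32p\,\big(1-\rho\,(e/t)^{2/3}\big)\big\}.$$

We have shown

**Theorem 1** *For every connected graph $G$ on $\{0,\dots,p\}$, with $t=\tau(G)^{1/p}$,*

$$(t/e)^{2/3}\le\tilde\rho(G)\le\rho(G)\le(t^{2/3}+5)^3,\qquad\tilde\rho(G)\le1+16t .$$

*In particular, either ratio is bounded over a family of connected graphs if and only if $t$ is bounded.*

## V. THE RATIO AND SIGN PATTERNS

The count of spanning trees leaves a gap between $t^{2/3}$ and $t^2$, which a finer count closes. The *sign pattern* of $\theta$ records the sign of $\theta_i-\theta_j$, positive, negative or zero, on each edge. The tied edges divide the vertices into connected blocks. The *dimension* of the pattern is one less than the number of blocks. Let $F(k)$ be the number of patterns of dimension at most $k$, and define

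$$s(G)=\max_{1\le k\le p}\ \min\big\{p/k,\ F(k)^{2/p}\big\}.\tag{12}$$

We abbreviate this to $s$ and note that $s\ge1$.

Two other counts are convenient. Let $M(k)$ be the number of tree models of dimension at most $k$, and let $L(k)$ be the number of integer vectors $\phi$ with $\ell(\phi)\le k$. These satisfy

$$F(k)\le L(k)\le3^kM(k),\qquad M(k)\le e^kF(k).\tag{13}$$

Indeed, the patterns with blocks $\Pi$ are the acyclic orientations of $G/\Pi$, so (10) gives the last inequality. Applying (11) to $G/\Pi$ with all $u_v=1$ gives the first. For the middle inequality, an integer vector with $\ell(\phi)\le k$ is determined by its blocks, by a spanning tree on those blocks of length at most $k$, and by the increments along this tree. If there are $j$ increments, they are nonzero integers and can be chosen in $2^j\binom kj\le3^k$ ways.

We begin with the lower bound on the ratio. For $h>0$, the cubes of side $h$ centered at the points $h\phi$, with $\phi$ an integer vector, have disjoint interiors. On each cube with $\ell(\phi)\le k$, use the expert $P_{h\phi}$. By (5),

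$$Z(\rho)\ge L(k)\Big(\int_{-h/2}^{h/2}e^{-\rho\pi x^2}dx\Big)^p\exp\big\{-\tfrac32\rho\,(k^2h^2p/e)^{1/3}\big\}.\tag{14}$$

By Jensen's inequality, the integral is at least $he^{-\rho\pi h^2/12}$. Choose $k$ to attain (12), so that $k\le p/s$ and $L(k)\ge s^{p/2}$, and take $h=2/\sqrt s$. Since $\frac32(4/e)^{1/3}+\pi/3<2.76$, we obtain

$$Z(s/4)\ge(2e^{-0.69})^p>1 .$$

For the upper bound, fix $\theta$ and take $k$ and $\phi$ from Lemma 1. A minimum spanning tree for $\theta$ contains $k$ edges that form a tree $T$ on the blocks. Along each of them, the increment of $\phi$ differs from that of $\theta$ by at most 8. Hence $\Phi_T(\phi)\le k+w(\theta)$ by (7). Lemma 1 and the inequality $|y-\phi|^2\le2|y-\theta|^2+2|\theta-\phi|^2$ now give

$$k+\Phi_T(\phi)+\pi|y-\phi|^2\le C_0\{w(\theta)+\pi|y-\theta|^2\},\qquad C_0=17000 .$$

Summing (6) over all tree models, we find for $\eta\ge100$ that

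$$Z(C_0\eta)\le\eta^{-p/2}\exp(7p\,\eta^{-1/3})\sum_{k=0}^pM(k)e^{-\eta k}.\tag{15}$$

Definition (12) controls the counts only in low dimensions. Let $k_0=\lceil p/s\rceil-1$. Either $k_0=0$ or $p/k_0>s$, and in both cases $F(k_0)\le s^{p/2}$. By (13), $L(k_0)\le(3e\sqrt s)^p$.

We reach the other dimensions by rounding. Given $k$, put $q=\lfloor ks/p\rfloor+1$, so that $k/q<k_0+1$. For an integer vector with $\ell(\phi)\le k$, consider

$$\phi'_i=\lfloor(\phi_i+b)/q\rfloor,\qquad b\in\{0,\dots,q-1\}.$$

We have $\phi'_0=0$, and the average of $|\phi'_i-\phi'_j|$ over $b$ is $|\phi_i-\phi_j|/q$. Some $b$ therefore gives $\ell(\phi')\le k/q$, and so $\ell(\phi')\le k_0$. The vector $\phi$ can be recovered from $\phi'$, $b$ and the $p$ remainders. Thus

$$L(k)\le q^{p+1}L(k_0)\le e^{2ks}(3e\sqrt s)^p .$$

By (13), $M(k)\le e^kL(k)$. With $\eta=1000s$, the bound (15) becomes

$$Z(C_0\eta)\le\Big(\frac{3e^{1.7}}{\sqrt{1000}}\Big)^p\sum_{k\ge0}e^{-997k}<1 .$$

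Together, the two bounds give our main result.

**Theorem 2** *There is a universal constant $C$ such that, for every connected graph $G$ on $\{0,\dots,p\}$,*

$$s(G)/4\le\rho(G)\le C\,s(G).$$

As an example, call the vertices $0,\dots,c-1$ controls, where $1\le c\le p$, and let $G_c$ consist of all edges that meet a control. Then $G_1$ is the star and $G_p$ is the complete graph.

For any graph, a pattern of dimension at most $k$ is determined by an assignment of $k+1$ ranks to the vertices. Hence $F(k)\le(k+1)^{p+1}$ and $F(k)^{2/p}\le16k^2$, which gives $s\le3p^{2/3}$. The bound $\tau\le\prod_{v\ne0}d_v$ shows that $t\le2m/p$ for a graph with $m$ edges. For $G_c$ it gives $t\le c\,(p/c)^{c/p}<2c$.

In the other direction, give the controls the values $0,\dots,c-1$ and tie each remaining vertex to one control. This produces $c^{p+1-c}$ integer vectors with $\ell\le c-1$, and their patterns are distinct and of dimension $c-1$. It follows that $s(G_c)\ge c^2/2$ when $c\le p^{1/3}$. Larger $c$ can only increase the ratio.

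These vectors also give a sharp constant. Fix $c$ and $\rho<c^2$, and choose $h$ so large that the integral in (14) exceeds $1/c$. Then (14), with $k=c-1$, shows that $Z(\rho)\to\infty$ as $p\to\infty$.

Finally, $G_c$ has at most $cp$ edges. Writing $\asymp$ for equality within universal constant factors, we obtain

**Corollary 1** *For $1\le c\le p$,*

$$\rho(G_c)\asymp\min(c^2,p^{2/3}).$$

*For $m\ge p$, the largest ratio among connected graphs with at most $m$ edges is $\asymp\min\{(m/p)^2,p^{2/3}\}$. For fixed $c$,*

$$c^2\le\liminf_{p\to\infty}\rho(G_c)\le\limsup_{p\to\infty}\rho(G_c)\le(c^{2/3}+5)^3 .$$

Thus the upper bound on $\rho$ in Theorem 1 has the correct leading term $t^2$, including its coefficient. The complete graph, for which $t\sim p$, attains the order of the lower bound.

## VI. RESULTS FOR ALL PAIRWISE COMPARISONS

For the complete graph and naive selection, we can find the limiting constant. Sort $y_0,\dots,y_p$ and let $u_1,\dots,u_p$ be the gaps. The constraints between consecutive values imply all the others, so $P_y$ is a box for a path.

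Let $V(u)$ be the sum (3) for this path with a factor $\sqrt{|D|}$ for every part, including the part that contains $0$. Then $V/\sqrt{p+1}\le W(P_y)\le V$. There are $(p+1)!$ orderings. Setting $\rho=\beta p^{2/3}$ for a fixed $\beta>0$, we have

$$\log\tilde Z(\rho)=p\log p-p+\log\int_{u>0}V(u)^{-\rho}\,du+o(p).\tag{16}$$

We use the sum $Q(\lambda)=\sum_{n\ge1}\sqrt n\,e^{-\lambda n}$. As $\lambda\to0$, it satisfies $Q(\lambda)\sim\gamma\lambda^{-3/2}$ with $\gamma=\sqrt\pi/2$, and $-\lambda Q'(\lambda)/Q(\lambda)\to3/2$. Put $\kappa=3/(2e\gamma^{2/3})$.

For a lower bound, let the gaps be independent exponentials with mean $a=e^{3/2}/p$. Jensen's inequality and the linearity of $V$ in each gap give

$$\log\int V^{-\rho}\,du\ge p\log(ea)-\rho\,E\log V\ge p\log(ea)-\rho\log V(a,\dots,a).$$

Choose $\lambda$ so that $aQ(\lambda)=1$, whence $\lambda\sim(\gamma a)^{2/3}$. Then $ae^{-\lambda(p+1)}V(a,\dots,a)$ is the probability that a renewal process with step probabilities $a\sqrt n\,e^{-\lambda n}$ visits $p+1$. It is therefore at most 1, and (16) gives

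$$p^{-1}\log\tilde Z(\rho)\ge\tfrac32(1-\beta/\kappa)+o(1).\tag{17}$$

For an upper bound, let $m=\lfloor p^{1/3}\rfloor$ and $K=\lfloor p/m\rfloor$. Group the first $Km$ gaps into $K$ runs of $m$ consecutive gaps, with sums $D_1,\dots,D_K$. In $V$, keep only the terms that cut at most one gap in each run and none of the leftover gaps. Cuts in runs $j<j'$ enclose at least $m(j'-j-1)$ vertices, so

$$V\ge\sum_{A\subset\{1,\dots,K\}}\ \prod_{j\in A}D_j\prod_{j<j'\text{ consecutive in }A}\sqrt{m(j'-j-1)}.\tag{18}$$

Let $A$ now be the restriction to $\{1,\dots,K\}$ of a stationary renewal process whose spacing $J$ has distribution

$$P(J=n+1)=\sqrt n\,e^{-\lambda n}/Q(\lambda),\qquad n\ge1.$$

For large $p$ we can choose $\lambda$ so that the intensity $\nu=1/EJ$ equals $(m-1)/(\rho-2)$. Then $\nu$ has order $p^{-1/3}$, and $\lambda\sim3\nu/2$.

By Jensen's inequality, the log of the sum in (18) is at least the entropy of $A$ plus the expected log of its term. Write $\mathcal H$ for entropy. By stationarity, $\mathcal H(A)$ is at least $K$ times the entropy rate $\nu\mathcal H(J)$. The expected number of consecutive pairs in $A$ with spacing $j$ is $\nu P(J=j)(K-j)_+$. Consequently,

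$$\log V\ge\nu\sum_j\log D_j+K\nu\Big\{\mathcal H(J)+\tfrac12E\log\big(m(J-1)\big)\Big\}-O(\log p).$$

The distribution of $J$ was chosen so that

$$\mathcal H(J)+\tfrac12E\log(J-1)=\lambda E(J-1)+\log Q(\lambda)=\tfrac32+\log\gamma-\tfrac32\log(3\nu/2)+o(1).$$

Multiplying by $\rho-2$ and using $K(m-1)=p-O(p^{2/3})$, we find, uniformly in $u$,

$$(\rho-2)\log V\ge(m-1)\sum_j\log D_j+p\Big\{\log\gamma+\tfrac32\log\frac{2e\rho}3-\log m\Big\}+o(p).\tag{19}$$

For the remaining factor $V^{-2}$, use

$$V\ge\prod_f(1+u_f)\ge\prod_j(1+D_j)\prod_{\text{leftover }f}(1+u_f).$$

Integrating over a run with a fixed sum $D$ contributes $D^{m-1}/(m-1)!$, and this power of $D$ cancels the one that comes from (19). Each remaining integral equals $\int_0^\infty(1+D)^{-2}dD=1$. Since $K\log(m-1)!=p(\log m-1)+o(p)$, equation (16) gives

$$p^{-1}\log\tilde Z(\rho)\le\log p-\log\gamma-\tfrac32\log\frac{2e\rho}3+o(1)=\tfrac32\log(\kappa/\beta)+o(1).\tag{20}$$

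By (17) and (20), $\tilde Z(\beta p^{2/3})$ tends to infinity for $\beta<\kappa$ and to zero for $\beta>\kappa$. This establishes

**Theorem 3** *For all pairwise comparisons and naive selection of experts,*

$$\lim_{p\to\infty}\frac{\tilde\rho(G_p)}{p^{2/3}}=\frac3{2e}\Big(\frac4\pi\Big)^{1/3}\approx0.598 .$$

## VII. DISCUSSION

First, the bounded ratio of [12] survives when the number of comparisons is proportional to $p$, as it is for planar graphs and for lattices of fixed dimension. Denser graphs can give the expert a large advantage, because it is told which groups are tied and pays only for the levels of the resulting clusters. Lemma 1 shows that every expert is close to one of this kind. About $p^{1/3}$ controls already give an advantage of the same order as all pairwise comparisons.

Second, the selection of experts matters more here than in the scalar problem. There, allowing the expert's interval to miss the data raises the ratio from $3$ to $3.26863$. With $c$ controls and $p\to\infty$, it raises the ratio from at most $1+32c$ to at least $c^2$.

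Finally, the constant $C$ in Theorem 2 is large. The proof gives $1.7\times10^7$, and we have not tried to reduce it. For all pairwise comparisons with optimized experts, we have determined the order $p^{2/3}$, but Theorem 3 supplies only a lower bound on the constant. Its exact value remains open.
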